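# Data Transformations in Stochastic Renewal Games with Nonseparable Holding Times

Claude

*Autonomous unpublished manuscript*

Schweitzer's data transformation turns a finite, undiscounted, zero-sum stochastic renewal game into an equivalent discrete-time game when the expected holding times are separable. We ask what can be achieved on the same state space when they are not. For reward rates in $[0,1]$, the transformation changes the value by at most $\tanh(\frac14\sum_i\Delta_i)$, where $\Delta_i$ measures the nonseparability of state $i$. This is the exact worst case for every array of holding times with at least two separable states. We then construct transformations whose error bounds are independent of the number of states and tend to zero as the action sets are enlarged. Finally, if two states are nonseparable, then for suitable rewards and transitions no finite discrete-time game on the same states reproduces the value under all state-dependent bonuses. The obstruction is an elliptic curve. In an example with two states and two actions, the number of actions needed for accuracy $\delta$ lies between constant multiples of $\sqrt{\log(1/\delta)}$ and $\log(1/\delta)$.

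---

A STOCHASTIC renewal game (*SRG*) is played by two opponents on a state space $\Omega=\{1,\dots,N\}$. On entering state $i$, they choose actions $k$ and $l$ from finite sets $K(i)$ and $L(i)$, independently and possibly at random. Player 2 pays player 1 an expected amount $q_i^{k,l}$, a holding time with finite mean $T_i^{k,l}>0$ elapses, and the next state is $j$ with probability $P_{ij}^{k,l}$. We call $q_i^{k,l}/T_i^{k,l}$ a *reward rate*, and write $g^*$ for the vector of asymptotic average values per unit time (see Section 1). A *stochastic game* is an SRG whose holding times all equal 1.

With one player, Schweitzer [10] removes the holding times by the substitution

$$\tilde q_i^{k,l}=q_i^{k,l}/T_i^{k,l},\qquad \tilde P_{ij}^{k,l}=\tau P_{ij}^{k,l}/T_i^{k,l}\quad(j\ne i),\tag{1}$$

where $\tau>0$ is small and the remaining probability is put on $i$. Call a matrix *separable* if its entries have the form $\alpha^k\beta^l$ with $\alpha^k,\beta^l>0$. Federgruen [5] extended (1) to games with stationary optimal policies and a constant value, under the condition

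(SEP): each matrix $T_i=[T_i^{k,l}]$ is separable.

He also observed that the reduction breaks down in general. Mondal [7] studies the transformed game in the multichain case. Two questions seem not to have been asked: how wrong is (1) without (SEP), and can any other transformation on the same states be right?

Let $\Delta_i$ be the least number for which some separable matrix $S_i$ satisfies, entrywise,

$$S_i\le T_i\le e^{\Delta_i}S_i.\tag{2}$$

For reward rates in $[0,1]$, we show that the error of (1) is at most $\tanh(\frac14\sum_i\Delta_i)$, with no recurrence assumption. The bound is best possible for every prescribed $T$ with at least two separable states. Small departures from (SEP) therefore accumulate. With $N=1000$ and all holding times equal to 1 or 1.01, the error can exceed 0.98.

This accumulation can be avoided. Replacing $T_i$ by a nearest separable matrix in the second formula of (1), but not in the first, gives an error of at most

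$$\epsilon=\tanh(\tfrac12\max_i\Delta_i)<1.$$

In the example, $\epsilon<0.005$. More generally, we obtain the bound $\epsilon^m$ by taking multisets of $m$ actions as the new actions.

To discuss arbitrary transformations, let $\Gamma[b]$ be the game $\Gamma$ with a bonus of $b_i$ per unit time in state $i$, so that $q_i^{k,l}$ becomes $q_i^{k,l}+b_iT_i^{k,l}$. A stochastic game $\Gamma'$ on $\Omega$, with any finite action sets, is a *$\delta$-model* of $\Gamma$ if, in the maximum norm,

$$|g^*(\Gamma'[b])-g^*(\Gamma[b])|\le\delta\qquad\text{whenever }|b|\le1 .$$

A 0-model is called *exact*. The bonuses ensure that the states keep their meaning. No correspondence between actions, policies or relative values is required, and $\Gamma'$ may depend on $\Gamma$ in any way. Even so, exact models can fail to exist whenever $N\ge2$ and (SEP) fails in two states, or in one state where each player has at least three actions. For $N=2$ we also bound the size of approximate models from below.

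The closest quantitative results are the perturbation bounds of O'Cinneide [8] for Markov chains, and of Solan [12] and Chatterjee [3] for games. For small perturbations these are of order $N$ times the largest relative change in the transition probabilities, so they need not vanish under (SEP). Our upper bound for (1) uses the forest formula, as Solan does. What is new there is the removal of the separable factor, the constant, and sharpness for prescribed holding times.

Section 1 contains preliminaries. Sections 2, 3 and 4 treat the error of (1), the new transformations and the impossibility theorem. An analytic lemma is proved in the appendix, Section 5.

## 1. NOTATION AND PRELIMINARIES

We regard $q_i$, $T_i$ and $P_{ij}$ as matrices indexed by $K(i)\times L(i)$. The product $\circ$, quotients and inequalities of matrices are entrywise, and a number added to a matrix is added to every entry. The value of a matrix game $M$ is $\operatorname{val}M$, and $\mathbf 1$ is the vector of ones. When we specify $P_{ij}$ only for $j\ne i$, the remaining probability is put on $i$. Constants called $\tau$ or $\eta$ are positive and small enough to permit this.

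As in [5], reweighting the players' mixed actions shows that

$$\operatorname{sign}\operatorname{val}(S\circ M)=\operatorname{sign}\operatorname{val}M\qquad\text{for separable }S.\tag{3}$$

For $r>0$ consider the equations

$$\Phi_r(x)_i:=\operatorname{val}\Big[r(q_i-x_iT_i)+\sum_j(x_j-x_i)P_{ij}\Big]=0,\qquad i\in\Omega.\tag{4}$$

LEMMA 1. (a) *System* (4) *has a unique solution $x(r)$. If $\Phi_r(y)\ge0$ then $y\le x(r)$, and if $\Phi_r(y)\le0$ then $y\ge x(r)$.*

(b) *The components of $x(r)$ lie between the smallest and largest reward rates, and $g^*:=\lim_{r\downarrow0}x(r)$ exists.*

(c) *If a number $\gamma$ and a vector $v$ satisfy*

$$\operatorname{val}\Big[q_i-\gamma T_i+\sum_j(v_j-v_i)P_{ij}\Big]\ge0,\qquad i\in\Omega,\tag{5}$$

*then $g^*\ge\gamma\mathbf 1$. The same holds with both inequalities reversed.*

*Proof.* For small $\eta$, the map $x\mapsto x+\eta\Phi_r(x)$ is monotone and is a contraction with modulus $1-\eta r\min T_i^{k,l}$. This gives (a). Applying (a) to constant vectors gives the bounds in (b). The limit exists because $x(r)$ is bounded and semialgebraic, as in Bewley and Kohlberg [2]. For (c), subtract a constant so that $v\le0$. Then $\Phi_r(\gamma\mathbf 1+rv)\ge0$, and (a) applies. The reverse case is symmetric. ∎

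In a stochastic game, $x(r)$ is the normalized value at interest rate $r$. Remark 1 shows that $g^*$ is the limit of the normalized discounted values in every SRG. With equality, (5) is the optimality equation of [5].

Replacing every $q_i$ by $aq_i+a'T_i$, with $a>0$, replaces $x(r)$ by $ax(r)+a'\mathbf 1$. Thus the restriction of reward rates to $[0,1]$ is only a normalization.

The following formula is classical; see Diliberto and Straus [4].

LEMMA 2. *We have*

$$\Delta_i=\max\ \frac1s\sum_{t=1}^s\log\frac{T_i^{k_t,l_t}}{T_i^{k_t,l_{t+1}}},\tag{6}$$

*where the maximum is over $s\ge1$, distinct rows $k_1,\dots,k_s$ and distinct columns $l_1,\dots,l_s$, with subscripts modulo $s$.*

*Proof.* Write $\log S_i^{k,l}=a_k-b_l$. Then (2) becomes

$$a_k-b_l\le\log T_i^{k,l},\qquad b_l-a_k\le\Delta_i-\log T_i^{k,l}.$$

Such a system of difference constraints is solvable exactly when the right-hand sides have a nonnegative sum around every simple cycle. ∎

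## 2. THE ERROR OF THE DATA TRANSFORMATION

Adjoin to $\Omega$ two exits, $+$ and $-$, and put $x_+=1$ and $x_-=0$. Given nonnegative matrices $w_{ij}$ with $w_{i+}+w_{i-}>0$, consider

$$\operatorname{val}\Big[\sum_{j\in\Omega\cup\{+,-\},\ j\ne i}(x_j-x_i)w_{ij}\Big]=0,\qquad i\in\Omega.\tag{7}$$

For reward rates in $[0,1]$, system (4) is the case

$$w_{ij}=P_{ij},\qquad w_{i+}=rq_i,\qquad w_{i-}=r(T_i-q_i).$$

Conversely, (7) takes the form (4) after multiplication by a small constant, so Lemma 1(a) applies to it.

LEMMA 3. *Let $x$ and $x'$ solve* (7) *for weights $w$ and $w'$. Suppose that*

$$S_i\circ w_{ij}\le w'_{ij}\le e^{d_i}S_i\circ w_{ij}$$

*for all $i\in\Omega$ and $j\ne i$, exits included, with each $S_i$ separable. Then $|x-x'|\le\tanh(\frac14\sum_id_i)$.*

*Proof.* By (3), we may absorb $S_i$ into $w_{ij}$. In each state $i$, take an optimal mixed action $f_i$ of player 1 in the primed matrix game at $x'$, and an optimal mixed action $h_i$ of player 2 in the unprimed game at $x$. Let $y$ and $y'$ solve (7) for the scalar weights $\bar w_{ij}=f_i^\top w_{ij}h_i$ and $\bar w'_{ij}=f_i^\top w'_{ij}h_i$. Lemma 1(a) gives $y\le x$ and $x'\le y'$.

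The number $y_i$ is the probability of leaving through $+$ in the chain with jump rates $\bar w$, started at $i$. The forest formula ([6], Chapter 6, Section 3) states that

$$y_i=\frac{Z_i^+}{Z_i^++Z_i^-},\qquad Z_i^\pm=\sum_\sigma\prod_{j\in\Omega}\bar w_{j\sigma(j)}.$$

Here the sum is over the cycle-free maps $\sigma:\Omega\to\Omega\cup\{+,-\}$ whose iterates lead from $i$ to the indicated exit.

Passing to $\bar w'$ multiplies each product by a factor in $[1,\lambda]$, where $\lambda=\exp\sum_jd_j$. Hence

$$x_i'-x_i\le\frac{\lambda y_i}{\lambda y_i+1-y_i}-y_i\le\frac{\sqrt\lambda-1}{\sqrt\lambda+1}=\tanh(\tfrac14\log\lambda).$$

The middle expression is largest at $y_i=1/(1+\sqrt\lambda)$. Finally, interchange $w$ and $w'$, using the separable matrices $e^{-d_i}/S_i$. ∎

*Remark 1.* Let $\varphi_{ij}(r)$ be the matrix of Laplace transforms of the holding times, given the next state. Let $q_i(r)\to q_i$ be the expected discounted one-step rewards. Then $r$ times the discounted value solves (4) with $q_i$, $T_i$ and $P_{ij}$ ($j\ne i$) replaced by

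$$q_i(r),\qquad r^{-1}\sum_jP_{ij}\circ(1-\varphi_{ij}(r)),\qquad P_{ij}\circ\varphi_{ij}(r).$$

Normalize the reward rates to lie in $(0,1)$. All weights in (7) then change by factors tending to 1, so Lemma 3 shows that the limit is again $g^*$.

The next lemma shows that a single state can distort the odds of two transitions by the full factor $e^{\Delta_i}$.

LEMMA 4. *For every $i$ and $\theta>0$ there are positive matrices $U_i,D_i$ with*

$$\operatorname{val}[U_i-e^\theta D_i]<0<\operatorname{val}[T_i\circ(U_i-e^{\Delta_i-\theta}D_i)].$$

*Proof.* Take a cycle attaining (6). Call its rows and columns inner, and all others outer. Let $U_i$ equal 1 in the cells $(k_t,l_t)$ and wherever an inner row meets an outer column. Let $D_i$ equal 1 in the cells $(k_t,l_{t+1})$ and wherever an outer row meets an inner column. Set all other entries to zero.

In the first game, the uniform distribution on the inner columns gives every row a negative payoff. By (6), the recursion

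$$f_{t+1}T_i^{k_{t+1},l_{t+1}}=e^{\Delta_i}f_tT_i^{k_t,l_{t+1}}$$

has a positive solution of period $s$. In the second game, playing $k_t$ with probability proportional to $f_t$ gives every column a positive payoff. Both inequalities survive when the zero entries are made slightly positive. ∎

THEOREM 1. *Fix $T$. Let $\mathcal E(T)$ be the supremum of $|g^*-\tilde g^*|$ over all $P$ and all $q$ with reward rates in $[0,1]$, where $\tilde g^*$ is the value after transformation* (1).

(a) $\mathcal E(T)\le\tanh(\frac14\sum_i\Delta_i)$.

(b) *Let $N\ge2$, and let $\Delta'$ be the sum of the $\Delta_i$ with the two smallest omitted. Then $\mathcal E(T)\ge\tanh(\Delta'/4)$, even among games that are irreducible under every stationary policy pair. In particular,* (a) *is an equality if at least two states are separable.*

(c) *$\mathcal E(T)=0$ if and only if* (SEP) *holds.*

*Proof.* (a) Let $w$ be the weights of the original game at rate $r$, and $\tilde w$ those of the transformed game at rate $\tau r$. Then $w_{ij}=\tau^{-1}T_i\circ\tilde w_{ij}$. Apply (2) and Lemma 3, and let $r\downarrow0$.

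(b) Number the states so that the omitted terms are $\Delta_1$ and $\Delta_N$. Fix $\theta>0$ and take $U_i,D_i$ from Lemma 4. Let the reward rate be 1 in state $N$ and 0 elsewhere. Allow moves only between neighbors, with

$$P_{12}=\eta e^{-\Delta'/2}T_1,\qquad P_{N,N-1}=\eta T_N,$$

$$P_{i,i+1}=\eta R\,T_i\circ U_i,\qquad P_{i,i-1}=\eta R\,T_i\circ D_i\qquad(1<i<N).$$

The large constant $R$ is chosen before $\eta$.

Given positive numbers $\nu_2,\dots,\nu_{N-1}$, define $\gamma\in(0,1)$ and $d_1,\dots,d_{N-1}$ by

$$\frac\gamma{1-\gamma}=e^{-\Delta'/2}\prod_i\nu_i,\qquad d_{N-1}=1-\gamma,\qquad d_{i-1}=\nu_id_i.$$

Choose $v$ with $v_{i+1}-v_i=d_i/\eta$. The matrix in (5) vanishes in states 1 and $N$. In the other states it equals

$$T_i\circ\big(Rd_i(U_i-\nu_iD_i)-\gamma\big).\tag{8}$$

For $\nu_i=e^{\Delta_i-\theta}$ and large $R$, these matrices have positive values, so $g^*\ge\gamma\mathbf 1$.

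In the transformed game, the vector $v/\tau$ gives the same matrices without the factor $T_i$. For $\nu_i=e^\theta$ their values are nonpositive, and the corresponding $\gamma$ bounds $\tilde g^*$ from above. As $\theta\downarrow0$, the difference between the two bounds tends to

$$\frac{e^{\Delta'/2}}{1+e^{\Delta'/2}}-\frac{e^{-\Delta'/2}}{1+e^{-\Delta'/2}}=\tanh(\Delta'/4).$$

(c) Sufficiency follows from (a). If $T_i$ is not separable, it has a $2\times2$ block with cross ratio

$$\kappa=T_i^{1,1}T_i^{2,2}/(T_i^{1,2}T_i^{2,1})\ne1.$$

Make $i$ absorbing, and let every other state lead to it. In state $i$, take the identity matrix as reward rates on the block, rate 1 in the rest of its two rows, and rate 0 in the other rows. Then $\operatorname{val}[q_i-\gamma T_i]=0$ for the root $\gamma\in(0,1)$ of $\kappa(1-\gamma)^2=\gamma^2$. Thus $g_i^*=\sqrt\kappa/(1+\sqrt\kappa)$, whereas $\tilde g_i^*=1/2$. ∎

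## 3. TRANSFORMATIONS OF HIGHER ORDER

Since $(1+\epsilon)/(1-\epsilon)=\max_ie^{\Delta_i}$, we may rescale the separable matrices in (2) so that

$$1-\epsilon\le T_i/S_i\le1+\epsilon.$$

We shall enlarge the action sets in a way that preserves the signs of all matrix game values and makes the holding times nearly constant.

Fix $m\ge1$ and a state $i$. For sequences of actions $(k_1,\dots,k_m)$ and $(l_1,\dots,l_m)$, put

$$t_a=T_i^{k_a,l_a}/S_i^{k_a,l_a},\qquad \mu_a=\int_0^1\prod_{a'\ne a}(1-st_{a'})\,ds\qquad(a=1,\dots,m).$$

These weights come from integrating along a diagonal, as in Owen's formula [9] for the Shapley value.

The new actions are multisets of $m$ original actions. For a matrix $M$ on $K(i)\times L(i)$, define the entry of $\Lambda_iM$ at a pair of multisets as the expectation of

$$\sum_{a=1}^m\mu_aM^{k_a,l_a}/S_i^{k_a,l_a}\tag{9}$$

when the two multisets are ordered independently and uniformly at random.

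LEMMA 5. *The map $\Lambda_i$ is linear and preserves nonnegativity. Moreover,*

$$1-\epsilon^m\le\Lambda_iT_i\le1+\epsilon^m,\qquad\operatorname{sign}\operatorname{val}\Lambda_iM=\operatorname{sign}\operatorname{val}M.$$

*Proof.* Linearity is clear. The weight $\mu_a$ is affine in each $t_{a'}\in[0,2]$. At a vertex of this cube it equals $\int_0^1(1-2s)^j\,ds\ge0$ for some $j\ge0$. Hence $\mu_a\ge0$.

Integrating the derivative of $\prod_a(1-st_a)$ gives

$$\sum_a\mu_at_a=1-\prod_a(1-t_a).$$

This proves the bounds on $\Lambda_iT_i$ and shows that $\sum_a\mu_a>0$.

Suppose $\operatorname{val}M\ge0$, and let $f$ be optimal for player 1 in $M/S_i$. By (3), $z=\operatorname{val}(M/S_i)\ge0$. Let player 1 form his multiset from $m$ independent draws from $f$. After random ordering, $k_1,\dots,k_m$ are still independent with law $f$.

Fix $l_1,\dots,l_m$. Since $\mu_a$ does not depend on $k_a$, the expectation of (9) is at least $z\,E\sum_a\mu_a$. This is nonnegative, and is positive if $\operatorname{val}M>0$. The same argument for player 2 treats $\operatorname{val}M\le0$ and $\operatorname{val}M<0$. ∎

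Define the stochastic game $\Gamma^{(m)}$ on $\Omega$ by

$$q_i^{(m)}=\Lambda_iq_i/\Lambda_iT_i,\qquad P_{ij}^{(m)}=\tau\Lambda_iP_{ij}\quad(j\ne i).\tag{10}$$

A player with $n$ original actions now has $\binom{m+n-1}{n-1}$ actions. For $m=1$ the action sets are unchanged, and (10) reads $q_i/T_i$ and $\tau P_{ij}/S_i$. Under (SEP) this is (1).

THEOREM 2. *Let $\Gamma$ be any SRG with reward rates in $[0,1]$.*

(a) $|g^*(\Gamma^{(m)})-g^*(\Gamma)|\le\epsilon^m$.

(b) *$\Gamma^{(m)}$ is a $3\epsilon^m$-model of $\Gamma$.*

(c) *If $(\gamma,v)$ satisfies* (5) *in $\Gamma^{(m)}$ and $\gamma\ge\epsilon^m$, then $(\gamma-\epsilon^m,\tau v)$ satisfies* (5) *in $\Gamma$.*

*Proof.* Since $0\le q_i\le T_i$, Lemma 5 gives $0\le q_i^{(m)}\le1$. For every $z\in[0,1]$ it follows that

$$q_i^{(m)}-z-\epsilon^m\le\Lambda_i(q_i-zT_i)\le q_i^{(m)}-z+\epsilon^m.\tag{11}$$

(a) Apply $\tau\Lambda_i$ to the matrix in (4) at $x=x(r)$. Its value remains zero. By (11), the operator (4) of the new game satisfies

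$$\Phi^{(m)}_{\tau r}(x-\epsilon^m\mathbf 1)\ge0\ge\Phi^{(m)}_{\tau r}(x+\epsilon^m\mathbf 1).$$

Use Lemma 1(a) and let $r\downarrow0$.

(b) Formula (10) gives $(\Gamma[b])^{(m)}=\Gamma^{(m)}[b]$, and it also commutes with scaling the rewards. For $|b|\le1$, the reward rates of $\Gamma[b]$ lie in an interval of length 3. Normalize them and apply (a).

(c) Lemma 1 gives $\gamma\le1$. Apply $\Lambda_i$ to the matrix in (5) at $(\gamma-\epsilon^m,\tau v)$. By (11), the result dominates the corresponding matrix of $\Gamma^{(m)}$ at $(\gamma,v)$. It therefore has nonnegative value, and Lemma 5 completes the proof. ∎

*Remark 2.* Part (c) converts lower bounds computed in $\Gamma^{(m)}$, such as those of [5], into policies for $\Gamma$. Let player 1 play optimally in the matrix games (5) at $(\gamma-\epsilon^m,\tau v)$. The terms in $v$ telescope along a play, so he secures at least $\gamma-\epsilon^m$ per unit time. Player 2 is treated symmetrically.

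## 4. THE NONEXISTENCE OF EXACT MODELS

In a stochastic game, the bonus that makes a given vector $v$ solve the optimality equation with gain zero is a piecewise rational function of $v$. We first show that in an SRG the bonuses with gain zero can lie on a curve that has no rational parametrization.

Throughout this section, $N\ge2$ and we use the condition

(NS): either (i) $T_1$ and $T_2$ are both nonseparable, or (ii) $T_1$ is nonseparable and has at least three rows and three columns.

The states may be renumbered to meet it.

LEMMA 6. *Under* (NS) *there are $q$ and $P$, unichained under every stationary policy pair, and a continuous function $\Psi$ on $\mathbb R^2$, strictly increasing in each variable and with $\Psi(0)=0$, such that:*

(a) *$g^*(\Gamma[b])=\gamma(b_1,b_2)\mathbf 1$, where $\gamma$ is the root of $\Psi(b_1-\gamma,b_2-\gamma)=0$;*

(b) *the zeros of $\Psi$ near the origin lie on a cubic that is nonsingular in the complex projective plane.*

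*Proof.* States 1 and 2 will form a closed class. Every other state leads directly to state 1, so its optimality equation can always be solved for its own relative value.

Below we specify rewards on a square block. In rows outside the block, put large negative rewards, and in the remaining cells outside it, put large positive rewards. Near $b=0$, the matrix games concerned then have the values of their blocks.

*Case (i).* For $i=1,2$, choose a $2\times2$ block of $T_i$, ordered to have cross ratio greater than 1. There are a separable $S_i$ and a number $e_i\in(0,1)$ such that, on the block,

$$T_i/S_i=\begin{pmatrix}1+e_i&1-e_i\\1-e_i&1+e_i\end{pmatrix}.$$

Put $P_{12}=\eta S_1$ and $P_{21}=\eta S_2$. On the block, let $q_i/S_i=\operatorname{diag}(3,1)-\frac34$. Define

$$\Psi(b)=\sum_{i=1}^2\operatorname{val}[(q_i+b_iT_i)/S_i].$$

The root $\gamma$ exists because the $T_i$ are positive. By (3), the two optimality equations with gain $\gamma$ are then solved by a common choice of $v_2-v_1$. Lemma 1(c) gives (a).

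Near the origin, put $z_i=1+e_ib_i$. The formula for a $2\times2$ game without a saddle point shows that the $i$th summand is $b_i+\frac14-\frac1{4z_i}$. Thus $\Psi(0)=0$, and $\Psi=0$ becomes

$$\Big(\frac{z_1}{e_1}-\frac1{4z_1}\Big)+\Big(\frac{z_2}{e_2}-\frac1{4z_2}\Big)=\frac1{e_1}+\frac1{e_2}-\frac12.\tag{12}$$

Multiplication by $z_1z_2$ gives a cubic. It meets the line at infinity in three distinct points, which are therefore nonsingular. Its only finite point with $z_1z_2=0$ is $z=0$, where the linear part is nonzero. At any other singular point we would have $z_i^2=-e_i/4$ for both $i$. The left side of (12) would then be purely imaginary, while the right side is positive. This proves (b).

*Case (ii).* Put $q_2=0$, $P_{21}=\eta T_2$ and $P_{12}=\eta A$, with a positive matrix $A$ to be chosen. Taking $\eta(v_2-v_1)=b_2-\gamma$ in the optimality equations proves (a) for

$$\Psi(b)=\operatorname{val}[q_1+b_1T_1+b_2A].$$

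Restrict attention to a $3\times3$ block on which $T_1$ has rank at least 2. We claim that the projective cubic

$$\det(b_0q_1+b_1T_1+b_2A)=0\tag{13}$$

is nonsingular for some $q_1$ and $A$. Indeed,

$$\det\begin{pmatrix}x&z&0\\0&y&z\\z&0&x+y\end{pmatrix}=xy(x+y)+z^3$$

defines a nonsingular cubic. This three-dimensional space of matrices contains matrices of ranks 2 and 3. After multiplication on both sides by suitable invertible matrices, it therefore contains $T_1$. Completing $T_1$ to a basis proves the claim.

Nonsingularity is the nonvanishing of a polynomial in the entries, so it holds for a dense set of real pairs $(q_1,A)$. Choose such a pair with $A>0$ and with $q_1$ close to the matrix that has 2 on the diagonal and $-1$ elsewhere. Adding a small multiple of $T_1$ to $q_1$ makes $\Psi(0)=0$ and preserves nonsingularity.

That reference matrix has only the uniform optimal actions, so nearby games are completely mixed. A completely mixed game of value zero has a singular matrix. Hence the zeros of $\Psi$ near the origin satisfy (13) with $b_0=1$. ∎

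The next lemma, proved in the appendix, limits how closely a rational curve can follow a nonsingular cubic.

LEMMA 7. *Let $p$ be a cubic polynomial with simple complex roots. There is a constant $C$, depending only on $p$, with the following property. Let $X,Y$ be rational functions of one complex variable, of degree at most $d$, with $X$ nonconstant. If $s>0$ and*

$$|Y^2/p(X)-1|\le e^{-s}$$

*on a connected set $I$, then $X(I)$ has spherical diameter at most $\exp(Cd-s/(Cd))$.*

THEOREM 3. *Let $N\ge2$ and let $T$ satisfy* (NS). *There is an SRG $\Gamma$ with holding times $T$, unichained under every stationary policy pair, such that:*

(a) *$\Gamma$ has no exact model;*

(b) *if $N=2$, every $\delta$-model with at most $n$ actions per player in each state satisfies $\delta\ge e^{-Cn^2}$, where $C$ depends only on $\Gamma$.*

*Proof.* Take the game of Lemma 6, and call the zeros of $\Psi$ *fair*. They form an arc through the origin. Below, $C$ denotes constants depending only on $\Gamma$.

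A complex projective change of coordinates puts the cubic in Weierstrass form $Y^2=p(X)$. Here $X,Y$ are linear fractional functions of $(b_1,b_2)$, and $p$ has simple roots. Put $G=Y^2/p(X)-1$.

Only finitely many points of the cubic make a denominator vanish. We can therefore choose an open coordinate square $B\subset(-1,1)^2$, centered at a fair point, such that on a neighborhood of its closure $X$ and $G$ are Lipschitz and $G$ vanishes at all fair points. Since $X$ is at most two-to-one on the cubic, it takes infinitely many values at the fair points of $B$. Since $b-\gamma(b)\mathbf 1$ is fair, for all small $\delta$ we have

$$|G(b)|\le C\delta\qquad\text{if }b\in B\text{ and }|\gamma(b)|\le\delta.\tag{14}$$

Let $\Gamma'$ be a $\delta$-model with at most $n$ actions, where $\delta>0$ is small. Define

$$\phi_i(v)=-\operatorname{val}\Big[q_i'+\sum_j(v_j-v_i)P'_{ij}\Big],$$

$$O=\{v\in\mathbb R^N:|\phi(v)|<1,\ (\phi_1(v),\phi_2(v))\in B\},$$

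and put $\xi=X(\phi_1,\phi_2)$ on $O$. We establish two facts.

*First, every fair $b\in B$, extended by zeros, is within $2\delta$ of some $\phi(v)$.* Let $x'(r)$ solve (4) for $\Gamma'[b]$. That equation says $b-\phi(x'(r)/r)=x'(r)$. The right side tends to $g^*(\Gamma'[b])$, whose norm is at most $\delta$.

*Second, every line segment $J\subset O$ satisfies*

$$\operatorname{diam}\xi(J)\le\exp\Big(Cn-\frac{\log(1/\delta)}{Cn}\Big).\tag{15}$$

To see this, note that $g^*(\Gamma'[\phi(v)])=0$ by Lemma 1(c). The model property and (14) give $|G(\phi_1,\phi_2)|\le C\delta$ on $O$.

By Shapley and Snow [11], the value of a matrix game is the determinant of some square submatrix divided by the nonzero sum of its cofactors. Parametrize $J$ affinely. At every point, each of $\phi_1,\phi_2$ then agrees with one of at most $4^n$ rational functions of degree at most $n$.

Two distinct such functions agree in at most $2n$ points. Remove these points and all poles. At most $e^{Cn}$ intervals remain, and by continuity $\phi_1,\phi_2$ are rational on each of them.

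On such an interval, $X(\phi_1,\phi_2)$ and $Y(\phi_1,\phi_2)$ have degree at most $2n$. Either $\xi$ is constant there, or Lemma 7 applies with $e^{-s}=C\delta$. Spherical and Euclidean distances are comparable on the bounded set $X(B)$. Summing over the intervals proves (15).

(a) An exact model is a $\delta$-model for every $\delta>0$. By (15), $\xi$ is then locally constant on the open set $O$. This set is semialgebraic, so it has finitely many components, and $\xi$ takes finitely many values. By the first fact, every value of $X$ at a fair point of $B$ is a limit of values of $\xi$. There are infinitely many such values, a contradiction.

(b) For $N=2$, each $\phi_i$ is a monotone function of $v_2-v_1$, so $O$ is convex. Fix two fair points of $B$ with different values of $X$. For small $\delta$, the first fact gives two points of $O$ at which the values of $\xi$ differ by at least a fixed positive constant. Applying (15) to the segment between them gives $\log(1/\delta)\le Cn^2$. Enlarging $C$ covers the remaining values of $\delta$. ∎

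COROLLARY. (a) *Suppose that $N\ge2$ and each player has at least three actions in every state. Then all SRGs with holding times $T$ have exact models if and only if* (SEP) *holds.*

(b) *There is an SRG with two states and two actions per player for which the least number $n(\delta)$ of actions per player and state in a $\delta$-model satisfies*

$$c\sqrt{\log(1/\delta)}\le n(\delta)\le C\log(1/\delta),\qquad0<\delta<\tfrac12,$$

*with positive constants $c$ and $C$.*

*Proof.* After normalization of the reward rates, the proof of Theorem 2(b) shows that for any SRG, $\Gamma^{(m)}$ is a $C\epsilon^m$-model with $C$ independent of $m$. Under (SEP), $\epsilon=0$. With two original actions, $\Gamma^{(m)}$ has $m+1$ actions. The remaining assertions follow from Theorem 3. ∎

*Remark 3.* The restriction to the same states is essential. Choose the time unit so that $T_i\ge1$, and attach to each state $i$ a waiting state $i'$ with reward zero. In state $i$, pay $q_i$, move to $j\ne i$ with probability $\tau P_{ij}$, and move to $i'$ with probability $\tau(T_i-1)$. From $i'$, return to $i$ with probability $\tau$. Eliminating $v_{i'}=v_i-\gamma/\tau$ turns the optimality equation of this stochastic game into that of the SRG at $\tau v$.

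Two questions remain open. We have not closed the gap in part (b) of the corollary. Nor have we decided whether exact models always exist when $N\ge2$, exactly one state is nonseparable, and one player has only two actions there.

## 5. APPENDIX: RATIONAL CURVES NEAR A NONSINGULAR CUBIC

We prove Lemma 7 by the length-area method of Ahlfors [1].

The projective curve $y^2=p(x)$ is a complex torus $\mathcal T$. Give it a flat metric in which the shortest noncontractible loop has length 1. The coordinate $x$ is Lipschitz from $\mathcal T$ to the Riemann sphere.

Put $G=Y^2/p(X)-1$, and let $W_t=\{|G|<e^{-t}\}$, a subset of the sphere. On $W_0$, the principal square root defines a holomorphic map

$$\psi=\big(X,\ Y/\sqrt{1+G}\big):W_0\to\mathcal T.$$

It suffices to bound the diameter of $\psi(I)$.

If $G$ were constant, $\psi$ would be defined on the whole sphere. It would lift to $\mathbb C$ and be constant, contrary to the assumption on $X$. Thus $1\le\deg G\le5d$. Put $\theta=2\pi\deg G$.

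Let $A(t)$ be the area of $\psi(W_t)$, and $\ell(t)$ the length of $\psi(\partial W_t)$, both counted with multiplicity. Since $X$ takes each value at most $d$ times,

$$A(0)\le d\operatorname{area}(\mathcal T).$$

Call $t>0$ *regular* if $G$ has no critical value of modulus $e^{-t}$. This excludes only finitely many $t$. For regular $t$, the boundary of $W_t$ consists of finitely many disjoint analytic Jordan curves, along which $\arg G$ has total variation $\theta$. Using $\log G$ as a local coordinate, we see that $A$ is absolutely continuous and that

$$\ell(t)=\int_{\partial W_t}\Big|\frac{d\psi}{d\log G}\Big|\,|d\arg G|,\qquad -A'(t)=\int_{\partial W_t}\Big|\frac{d\psi}{d\log G}\Big|^2|d\arg G|.$$

The Cauchy-Schwarz inequality gives

$$\ell(t)^2\le-\theta A'(t).\tag{16}$$

We claim that if $t$ is regular and $\ell(t)<1$, then

$$A(t)\le\ell(t)^2,\qquad\operatorname{diam}\psi(W)\le\ell(t)\quad\text{for each component }W\text{ of }W_t.\tag{17}$$

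Indeed, the image of each boundary curve has length less than 1 and is therefore contractible. The closure of $W$ is a sphere with holes, so its fundamental group is generated by loops around the boundary curves. Hence $\psi$ lifts on $\overline W$ to a nonconstant holomorphic function $z$ with values in $\mathbb C$.

By Stokes' theorem, the area of its image, with multiplicity, is the sum over the boundary curves of

$$\frac1{2\mathrm i}\oint(\bar z-\bar z_j)\,dz,$$

where $z_j$ is any value of $z$ on the $j$th curve. Each term is bounded in modulus by the squared length of the image of that curve. Summing over all curves and components proves the first inequality in (17).

By the open mapping theorem, the boundary of $z(\overline W)$ lies in $z(\partial W)$. The projection of the compact connected set $z(\overline W)$ on any line is therefore an interval covered by the projection of $z(\partial W)$. Its length is at most $\ell(t)$, which proves the second inequality.

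Combining (16) and (17) gives $-\theta A'\ge\min(1,A)$ almost everywhere. Let $F(a)=\log a$ for $0<a\le1$, and $F(a)=a-1$ for $a\ge1$. Then $F(A(t))$ has derivative at most $-1/\theta$. Since $\log a\le F(a)\le a$, we obtain

$$A(t)\le\exp(A(0)-t/\theta).$$

Put $\rho=\exp(A(0)+1-s/\theta)$, and suppose first that $\rho<1$. Then $s>\theta$. Integrating (16) over $(s-\theta,s)$ yields a regular $t<s$ with

$$\ell(t)^2\le A(s-\theta)\le\rho.$$

The connected set $I$ lies in one component of $W_t$, so (17) gives $\operatorname{diam}\psi(I)\le\sqrt\rho$. If $\rho\ge1$, then trivially $\operatorname{diam}\psi(I)\le\sqrt\rho\,\operatorname{diam}\mathcal T$.

Since $A(0)\le d\operatorname{area}(\mathcal T)$ and $\theta\le10\pi d$, the lemma follows. ∎
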